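# Instance-optimal Estimation for High-dimensional Matrix-variate Factor Models with Missing Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper finds the rate at which the loadings of an $a\times b$ matrix-variate factor model can be estimated from $T$ incomplete observations, separately for each missing pattern. When $a+b=O(T)$ and $T=O(ab)$, we construct an estimator of the row loadings with squared error of order $1/(bT)+\omega_R^2$, where $\omega_R$ is a two-point modulus determined by the pattern and the loadings. The noise may be heteroskedastic and dependent, and the least squares information matrix may be singular. We prove matching lower bounds at every admissible pattern and show that neither end of the range of $T$ can be extended. For general polynomially related dimensions, the estimator replaces the term $1/a$ in the known bounds by $1/(aT)+1/(ab)^2$. One explicit pattern has the nonstandard optimal squared error $(abT)^{-1/2}$.

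## 1 Introduction

Tables recorded over time, such as indicators by country, usually have gaps. Matrix-variate factor models describe such data through a row loading matrix $\mathbf R$ and a column loading matrix $\mathbf C$. The cost of the gaps depends on where they lie: patterns with almost the same number of missing entries can permit very different accuracy.

Zhang, Liang, Xu, Yu and Tian (2025) estimate the loadings by principal component analysis (PCA) of re-weighted covariance matrices. Their Theorem 1 states that
$$a^{-1}\|\widehat{\mathbf R}-\mathbf R\mathbf H_R\|_F^2=O_p\{1/a+1/(bT)\}.$$
It assumes that the factor second moments over all pairwise overlap sets agree to order $(bT)^{-1/2}$. With random factors and whole rows missing for a share of the periods, they typically agree only to order $T^{-1/2}$. This paper improves the bound and allows either order. It then replaces the common bound for all patterns by the optimal rate for the pattern at hand.

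Our method rests on the fact that a pattern can leave only a bounded number of directions in the loadings weakly determined. We use part of the sample to profile out all other directions. On the rest we search over the weak directions with the Jacobian frozen. Freezing prevents the $O(a+b)$ fitted parameters from biasing the search.

For complete data, the model was introduced by Wang, Liu and Chen (2019) and studied by Chen and Fan (2023). The projected estimator of Yu, He, Kong and Zhang (2022) has squared error of order $1/(bT)+1/(ab)^2+1/(aT)^2$.

For incomplete vector data, see Bai and Ng (2021), Xiong and Pelger (2023), Su and Wang (2025), and Huang and Gu (2026). Barigozzi and Trapin (2025) give an EM algorithm for incomplete matrix data. The closest result for general matrix patterns is that of Cen and Lam (2025). For pervasive factors and a non-vanishing missing fraction, their Corollary 1 gives $1/(bT)+1/a+1/T$.

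This paper makes three contributions. First, it lowers the term $1/a$ in both bounds for incomplete matrices. Second, it attains the optimal rate pattern by pattern, including singular and nearly singular patterns. Third, it identifies the exact range of dimensions in which the two-point rate is always attainable.

Several ideas are borrowed. Two-point moduli go back to Le Cam and to Donoho and Liu (1991), and Compton and Valiant (2025) study their attainability in location models. Our profiling is a Lyapunov–Schmidt reduction. Sample splitting against the bias from many fitted parameters appears in Angrist and Krueger (1995). We also use the leverage re-weighting idea of Cohen et al. (2015) and the median rule of Nemirovski and Yudin (see Hsu and Sabato, 2016).

### 1.1 Notation and Organization

Put $N=ab$, $n=abT$, $p=a+b$ and $[T]=\{1,\dots,T\}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Let $A_i$ be the $i$th row of $A$, written as a column. Let $\Pi_A$ project onto the column space of $A$, and put $\mathcal D(A,B)=\|\Pi_A-\Pi_B\|_F$.

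For arrays of vectors $y=(y_t)$, $z=(z_t)$, an array of matrices $G=(G_t)$ and $I\subset[T]$, write
$$\langle y,z\rangle_I=\frac1T\sum_{t\in I}y_t^\top z_t,\quad \|y\|_I^2=\langle y,y\rangle_I,\quad \|G\|_I^2=\frac1T\sum_{t\in I}\|G_t\|_F^2,\quad Gy=(G_ty_t).$$
We omit $I$ when $I=[T]$. Positive constants $c,C$ may change from line to line.

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 computes examples, and Section 5 concludes. Appendix A contains the proofs.

## 2 Model and Estimation

### 2.1 Model

Let
$$\mathbf Y_t=\mathbf R\mathbf F_t\mathbf C^\top+\mathbf E_t\in\mathbb R^{a\times b},\qquad t\in[T],$$
where $\mathbf F_t\in\mathbb R^{k\times r}$ and the ranks $k,r$ are fixed and known. Entry $(i,l)$ is observed when $W_{t,il}=1$, and otherwise $W_{t,il}=0$. The pattern and the loadings are nonrandom and may be related to each other.

Normalize so that $U=\mathbf R/\sqrt a$ and $V=\mathbf C/\sqrt b$ have orthonormal columns, and put $\theta_0=(U,V)$. Pairs $\theta=(U',V')$ carry the Frobenius norm. Define
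$$\Omega_t=\operatorname{diag}(\operatorname{vec}\mathbf W_t),\qquad \Lambda_t(\theta)=\Omega_t(V'\otimes U'),\qquad f_t=\operatorname{vec}\mathbf F_t.$$
The scaled observations are
$$x_t=N^{-1/2}\Omega_t\operatorname{vec}\mathbf Y_t=m_t+e_t,\qquad m_t=\Lambda_t(\theta_0)f_t.$$

### 2.2 Missing Observations

Given known weights $q_{ii'l}=q_{i'il}\ge0$, define the re-weighted row covariance matrix of an array $y$ by
$$\mathcal M_R(y)_{ii'}=\frac1T\sum_{t=1}^T\sum_{l=1}^b q_{ii'l}\,y_{t,il}\,y_{t,i'l}.$$
Define $\mathcal M_C$ symmetrically. Zhang et al. use the *pooled* weights $bT/\sum_{t,l}W_{t,il}W_{t,i'l}$. Cen and Lam use the *fibrewise* weights $T/\sum_tW_{t,il}W_{t,i'l}$. In each case, their overlap condition says that the weights are bounded. We allow either choice.

### 2.3 Model Identification

Only the loading spaces are identified, so we use
$$d(\theta)=\mathcal D(U',U)+\mathcal D(V',V).$$
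If $\widehat{\mathbf R}^\top\widehat{\mathbf R}=a\mathbf I$, then $\mathbf H_R=\mathbf R^\top\widehat{\mathbf R}/a$ satisfies $a^{-1}\|\widehat{\mathbf R}-\mathbf R\mathbf H_R\|_F^2\le\mathcal D^2(\widehat{\mathbf R},\mathbf R)$.

In period $t$, loadings $\theta$ confine the observed signal to the range of $P_t(\theta)=\Pi_{\Lambda_t(\theta)}$. Set
$$\mathcal H(\theta)=\sum_{t=1}^T\min\{1,\ N\|P_t(\theta)-P_t(\theta_0)\|_F^2\}$$
and
$$\omega_R(\tau,\nu)=\sup\{\mathcal D(U',U):\ d(\theta)\le\tau,\ \mathcal H(\theta)\le\nu\}.$$
Define $\omega_C$ in the same way with $\mathcal D(V',V)$. These moduli depend only on the pattern and the loadings.

### 2.4 Estimation

Let $\eta$ be the rate in Assumption 4(3) below. The usual value is $T^{-1/2}$. Put
$$\epsilon=\sqrt{p/n}+N^{-1},\qquad \tau=\eta+\epsilon,\qquad \zeta=n^{-1/2}+N^{-1}+\tau(\epsilon+T^{-1})+\epsilon T^{-1/2},$$
and let $K=\lceil\log^2n\rceil$ and $\varrho=(K^{-1}+a^{-1}+b^{-1})^{1/8}$. Write $\dot P(\theta)[u]$ for the derivative of the array $P(\theta)$ in direction $u$. Define
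$$\mathcal L_I(\theta)=\langle x,x-P(\theta)x\rangle_I,\qquad \mathcal G_\theta[u]=\|\dot P(\theta)[u]\|^2,$$
$$h(\theta)=\|(\mathbf I-\Pi_{U'})\mathcal M_R(P(\theta)x)\|_F+\|(\mathbf I-\Pi_{V'})\mathcal M_C(P(\theta)x)\|_F.$$

Fix a small constant $\mu>0$ and a large integer $\kappa$. Cut $[T]$ into $K$ consecutive blocks whose lengths differ by at most one. Give the blocks independent uniform labels in $[\kappa]$. Let $I_j'$ be the union of the blocks labelled $j$. Let $I_j$ be the union of the blocks that are neither in $I_j'$ nor adjacent to it. For each $j$, perform four steps.

1. Let $\tilde\theta=(\tilde U,\tilde V)$ consist of the $k$ and $r$ leading orthonormal eigenvectors of $\mathcal M_R$ and $\mathcal M_C$, applied to $x$ set to zero outside $I_j'$. Restrict $\mathcal G_{\tilde\theta}$ to $\mathcal T=\{(X,Z):\tilde U^\top X=0,\ \tilde V^\top Z=0\}$. Let $\mathcal S$ be the span of its eigenvectors with eigenvalue below $\mu$, and let $\mathcal F$ be the orthogonal complement of $\mathcal S$ in $\mathcal T$.

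2. For $s\in\mathcal S$ with $\|s\|\le\varrho^2$, let $\theta(s)$ minimize $\mathcal L_{I_j'}$ over $\{\tilde\theta+s+u:u\in\mathcal F,\ \|u\|\le\varrho\}$.

3. Let $\check s$ minimize $\mathcal L_{[T]}(\theta(s))+h(\theta(s))^2$ over these $s$.

4. Over these $s$ with $\|s-\check s\|\le\sqrt\tau$, and over $w\in\mathcal F$, let $(\hat s,\hat w)$ minimize
$$\|x-P(\theta(s))x-\dot P(\theta(\check s))[w]x\|_{I_j}^2+(\zeta/\tau)^2\|s-\check s\|^2.\tag{1}$$
The $j$th candidate is $\theta(\hat s)+\hat w$.

Among the $\kappa$ row candidates, choose the centre of the smallest $\mathcal D$-ball that contains more than half of them. Normalize it to obtain $\widehat{\mathbf R}$, and choose $\widehat{\mathbf C}$ likewise.

With probability tending to one, all steps are well defined, Step 2 is strongly convex, and $\dim\mathcal S$ is bounded. The minimization over $w$ is a linear regression.

## 3 Theoretical results

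The assumptions concern a sequence of models with fixed constants $M$ and $\gamma>0$.

**Assumption 1 (Mixing).** The $\alpha$- and $\beta$-mixing coefficients of $(\mathbf F_t,\mathbf E_t)$ satisfy $\sum_{h\ge1}\alpha(h)^{1/2}\le M$ and $K\beta(\lfloor T/K\rfloor)\to0$.

**Assumption 2 (Factors).** For every $t$, $\mathbb E\|f_t\|^8\le M$ and $\mathbb Ef_tf_t^\top\succeq\mathbf I/M$.

**Assumption 3 (Error).** The noise is centred and independent of the factors. The covariance matrix of its $n$ entries has spectral norm at most $M$. For all $t$ and unit vectors $u$, $\mathbb E|u^\top\operatorname{vec}\mathbf E_t|^8\le M$.

**Assumption 4 (Missing pattern).** The following conditions hold, together with the column analogues of (2) and (3).

(1) For every $t$, $\Lambda_t(\theta_0)^\top\Lambda_t(\theta_0)\succeq\mathbf I/M$.

(2) For every row $i$, $T^{-1}\sum_{t,l}W_{t,il}\|V_l\|^2\ge1/M$.

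(3) The weights are at most $M$, and $\mathbb E\|\mathcal M_R(m)-U\Sigma_RU^\top\|_F^2\le M\eta^2$. Here $\Sigma_R$ is symmetric, may be random, and satisfies $\Sigma_R\succeq\mathbf I/M$ with probability tending to one.

**Assumption 5 (Dimensions).** $a,b\to\infty$, $T\ge n^\gamma$ and $\tau\le n^{-\gamma}$.

Assumption 4(3) covers both earlier settings.

- With pooled weights, $\mathcal M_R(m)_{ii'}=U_i^\top\Gamma_{ii'}U_{i'}$, where $\Gamma_{ii'}$ averages $\mathbf F_t\mathbf C_l\mathbf C_l^\top\mathbf F_t^\top$ over the overlap set. Zhang et al. assume $\mathbb E\|\Gamma_{ii'}-\Sigma_R\|^2=O(1/(bT))$. With its column analogue, this gives $\eta^2=1/(aT)+1/(bT)$.
- With bounded fibrewise weights and stationary factors, $\mathbb E\mathcal M_R(m)=U\,\mathbb E(\mathbf F_t\mathbf F_t^\top)\,U^\top$. Inequality (A.2) below then gives $\eta=T^{-1/2}$.

Our remaining conditions are in places stronger than those of Zhang et al. We add $\beta$-mixing at one long lag, stronger moment and covariance bounds, nondegeneracy in each period, and polynomial growth. We do not assume bounded loading rows or any lower bound on the smallest nontrivial eigenvalue of $\mathcal G_{\theta_0}$.

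In Theorems 1 and 2, fix $\mu\le1/(2M)$ and then a sufficiently large $\kappa$, depending only on $M,\gamma,k,r,\mu$.

**Theorem 1.** Under Assumptions 1–5,
$$\mathcal D^2(\widehat{\mathbf R},\mathbf R)+\mathcal D^2(\widehat{\mathbf C},\mathbf C)=O_p\Big(\eta^2+\frac1{aT}+\frac1{bT}+\frac1{(ab)^2}\Big).$$

The next theorem is the main result.

**Theorem 2.** Under Assumptions 1–5, for every $\delta>0$ there is a constant $L$ such that, for all large $n$, with probability at least $1-\delta$,
$$\mathcal D(\widehat{\mathbf R},\mathbf R)\le L\{(bT)^{-1/2}+\zeta+\omega_R(L\tau,Ln\zeta^2)\}.$$
In particular, suppose that $\eta=T^{-1/2}$ and
$$a+b=O(T),\qquad T=O(ab).\tag{2}$$
Then the bound becomes
$$\mathcal D(\widehat{\mathbf R},\mathbf R)\le L\{(bT)^{-1/2}+\omega_R(LT^{-1/2},L)\}.\tag{3}$$
The same statements hold for $\widehat{\mathbf C}$ with $(aT)^{-1/2}$ and $\omega_C$.

Both terms of (3) are necessary at every admissible pattern and loading pair.

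**Theorem 3.** Take any sequence satisfying Assumptions 1–5 with $\eta=T^{-1/2}$, and fix $L\ge1$. Keep its pattern, and let the noise entries be independent $N(0,1)$. There is a factor law with the original matrices $\mathbb Ef_tf_t^\top$ under which all normalized $\theta$ with $d(\theta)\le LT^{-1/2}$ satisfy the assumptions, with a larger constant $M$. For large $n$ and every estimator $\bar{\mathbf R}$, even one that knows this law,
$$\sup_{d(\theta)\le LT^{-1/2},\ \mathcal H(\theta)\le L}\mathbb P_\theta\{\mathcal D(\bar{\mathbf R},U')\ge\omega_R(LT^{-1/2},L)/3\}\ge c_L>0,$$
$$\sup_{d(\theta)\le(bT)^{-1/2}}\mathbb P_\theta\{\mathcal D(\bar{\mathbf R},U')\ge c(bT)^{-1/2}\}\ge1/2.$$

The range (2) cannot be enlarged.

**Theorem 4.** Let $(k,r)=(2,1)$ and $\eta=T^{-1/2}$, and let Assumption 5 hold. Suppose that $a/T\to\infty$ or $T/(ab)\to\infty$. There is a family of models with a common pattern, satisfying Assumptions 1–4 with fixed $M$, such that:

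1. for each fixed $L$, the right side of (3) is $o(T^{-1/2})$ uniformly over the family;
2. every estimator has error at least $cT^{-1/2}$ with probability at least $c$ at some member of the family.

Transposition gives the same conclusion for $\mathbf C$ when $b/T\to\infty$.

## 4 Examples

Assume (2) and $a,b\to\infty$. Take stationary factors and fibrewise weights, and write $\omega_R=\omega_R(LT^{-1/2},L)$ for fixed $L\ge1$. Groups have nearly equal sizes, and loadings are given before normalization. In both examples, every period has a full-rank design and any two entries of a row or column are observed together in a positive share of periods. Assumption 4 therefore holds.

### 4.1 A Few Complete Periods

Let $\mathbf C$ be a column of ones. Let three row groups have loadings $u_1=(1,0)$, $u_2=(0,1)$ and $u_3=(1,1)$. In $J$ periods everything is observed. In the others, one group is missing, in rotation.

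Replacing $u_3$ by $(1+s)u_3$ moves the loading space by order $|s|$ and leaves $P_t$ unchanged in incomplete periods. Thus $\mathcal H\le CJNs^2$ along this curve. Conversely, the complete periods give $\mathcal H(\theta)\ge J\min\{1,cNd(\theta)^2\}$.

Hence $\omega_R^2\asymp1/T$ if $J=0$, and $\omega_R^2\asymp1/(NJ)$ if $J\to\infty$. In the latter case the optimal squared error is
$$\frac1{bT}+\frac1{abJ}.$$
For $a=b=T$, any diverging number of complete periods improves the rate from $T^{-1}$ to $T^{-2}$.

### 4.2 A Pattern with a Fourth-root Rate

Let $k=r=2$. Take five row groups and three column groups, with loadings
$$u_1,\dots,u_5=(1,0),(0,1),(1,1),(1,2),(2,3),\qquad v_1,v_2,v_3=(1,0),(0,1),(1,1).$$
Observe the following sets of blocks in rotation:

- each product of two row groups and two column groups;
- $\{(i,1),(i,2),(j,1),(j,3),(j',3)\}$ for $(i,j,j')=(1,3,2),(2,5,3),(3,5,4)$;
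- $\{(1,1),(2,1),(4,1),(1,2),(2,2)\}$.

Each design has rank four, so each five-block set carries exactly one linear relation.

Suppose $\theta$ is near $\theta_0$ and $\mathcal H(\theta)\le L$. Each set recurs in a positive share of periods, so
$$\|(\mathbf I-P_t(\theta_0))\Lambda_t(\theta)\|_F\asymp\|P_t(\theta)-P_t(\theta_0)\|_F=O(n^{-1/2}).$$
All equalities in the rest of this paragraph hold up to $O(n^{-1/2})$. The product sets force the loadings to be constant on groups, say $u_i'$ and $v_l'$. If $u_i=c_1u_j+c_2u_{j'}$, the second kind of set gives
$$(v_1'+v_2')\otimes u_i'=v_3'\otimes(c_1u_j'+c_2u_{j'}').$$
Therefore $v_1'+v_2'=yv_3'$ for some $y$ near one, and
$$yu_1'=u_3'-u_2',\quad yu_2'=u_5'-2u_3',\quad u_4'=u_1'+2u_2',\quad yu_3'=u_5'-u_4'.$$
In the basis $u_1',u_2'$, the first three relations give $u_3'=(y,1)$, $u_5'=(2y,2+y)$ and $u_4'=(1,2)$. The last becomes $(y-1)^2=0$.

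It follows that $d(\theta)=O(n^{-1/4})$. Conversely, these formulas with $y=1+cn^{-1/4}$ give a feasible alternative. Hence $\omega_R\asymp n^{-1/4}$, and the optimal squared error is
$$(abT)^{-1/2}.$$
For $a=b=T$ this is $T^{-3/2}$, strictly between the earlier bound $T^{-1}$ and the complete-data rate $T^{-2}$. Fourth-root rates are known in fixed-dimensional models with singular information (Rotnitzky et al., 2000). Here the missing pattern creates the singularity.

## 5 Conclusion

In the range (2), a two-point modulus of the pattern and loadings gives the cost of missing observations, and one estimator attains it for every admissible pattern. Outside this range Theorems 1 and 2 still hold, but we do not claim that their bounds are optimal. The estimator takes the ranks and $\eta$ as inputs, and its limiting distribution is not studied here.

## Appendix A Proof of Theorems

Write $A\lesssim B$ when $A\le O_p(1)B$, uniformly over the free arguments. Expectations are conditional on the block labels unless stated otherwise. Put
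$$P_0=P(\theta_0),\qquad e^\perp=e-P_0e,\qquad \rho_I^2(\theta)=\langle m,m-P(\theta)m\rangle_I.$$
For real $\theta$, $\rho_I(\theta)=\|(P(\theta)-P_0)m\|_I$.

### A.1 Preliminary Facts

**(F1) Smoothness.** By Assumption 4(1), the formula $P_t=\Lambda_t(\Lambda_t^\top\Lambda_t)^{-1}\Lambda_t^\top$ extends holomorphically to a complex ball of fixed radius about $\theta_0$. Transposes are not conjugated. The extension has rank $kr$ and bounded norm. Cauchy's estimates therefore bound its derivatives of each fixed order in nuclear norm on a smaller ball, uniformly in $t$ and the dimensions. With $\Lambda^+=(\Lambda^\top\Lambda)^{-1}\Lambda^\top$,
$$\dot P_t[u]=\Phi_t[u]+\Phi_t[u]^\top,\qquad \Phi_t[u]=(\mathbf I-P_t)\dot\Lambda_t[u]\Lambda_t^+.$$
A change of bases in $U',V'$ leaves $P(\theta)$ unchanged. Near $\theta_0$, such a change achieves $\|\theta-\theta_0\|\le Cd(\theta)$ and alters gradient norms by a bounded factor.

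**(F2) Moments.** For a fixed linear map $Z$ on arrays and a fixed matrix $B$, Assumption 3 gives
$$\mathbb E\|Ze\|^2\le M\|Z\|_{HS}^2/n,\qquad \mathbb E|e_t^\top Be_t|\le M\|B\|_*/N,\tag{A.1}$$
where $HS$ denotes the Hilbert–Schmidt norm.

Centred Hilbert-valued variables whose $\sigma$-fields have mixing coefficient $\alpha$ satisfy $|\mathbb E\langle X,Y\rangle|\le C\alpha^{1/2}\|X\|_{L^4}\|Y\|_{L^4}$ (Dehling and Philipp, 1982). Hence, for functions $X_t$ of $(\mathbf F_t,\mathbf E_t)$,
$$\mathbb E\Big\|\sum_t(X_t-\mathbb EX_t)\Big\|^2\le C\sum_t\|X_t\|_{L^4}^2.\tag{A.2}$$

For fixed $I$, $y$ and complex $\theta$ in the ball of (F1), and for $\tilde e\in\{e,e^\perp\}$,
$$\begin{aligned}\mathbb E\sup_{\|u\|=1}|\langle\dot P(\theta)[u]y,\tilde e\rangle_I|&\le C\sqrt{p/n}\,\|y\|_I,\\ \mathbb E\sup_{\|u\|=1}|\langle\dot P(\theta)[u]e,\tilde e\rangle_I|&\le C(N^{-1}+n^{-1/2}).\end{aligned}\tag{A.3}$$
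The first bound follows by summing (A.1) over an orthonormal basis of directions. For the second, the mean functional has norm at most $C/N$ by (A.1). By (F1), its period-$t$ term has norm at most $C\|e_t\|(\|\Lambda_t^\top e_t\|+\|\Lambda_t^\top\tilde e_t\|)$. This is $O(N^{-1/2})$ in $L^4$, so (A.2) applies.

**(F3) Decoupling.** Consider at most $K$ time intervals separated by full blocks. By induction from the definition of $\beta$, their joint law is within $K\beta(\lfloor T/K\rfloor)=o(1)$ in total variation of the product of their laws. In particular, the noise on $I_j$ may be treated as independent of the noise on $I_j'$, at a cost $o(1)$ in probability.

Let $X_t$ be symmetric matrices of dimension $O(p)$ that depend on period $t$, with $\mathbb E\|X_t\|^2\le C$. Then
$$\Big\|T^{-1}\sum_t(X_t-\mathbb EX_t)\Big\|=o_p(1).\tag{A.4}$$
Indeed, decouple the odd and the even blocks separately, and symmetrize. For independent signs $\sigma_i$, the matrix Khintchine inequality (Tropp, 2016) gives $\mathbb E\|\sum\sigma_iA_i\|\le C\sqrt{\log p}\,\|\sum A_i^2\|^{1/2}$. The resulting bound is $C\sqrt{\log p/K}\to0$.

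**(F4) Uniformity in bounded dimension.** Let $z$ range over a complex ball of fixed radius and bounded dimension.

(a) If $X(z)$ is random and holomorphic with $\sup_z\mathbb E\|X(z)\|\le\sigma$, then $\sup\|X(z)\|=O_p(\sigma)$ on a smaller fixed ball. This follows from Cauchy's formula on a polydisc.

(b) Let $G(z)$ be a holomorphic matrix array, bounded in the norm $\max_t\|G_t\|_*$. Within distance $n^{-\gamma/4}$ of the centre, it lies within $C/n$ of one linear space $\Psi$ of bounded dimension. Take the span of its Taylor coefficients up to order $\lceil4/\gamma\rceil$.

(c) If a random linear map $X$ on $\Psi$ satisfies $\mathbb E\|X(G)\|\le|G|$ for a seminorm $|\cdot|$, then $\|X(G)\|\lesssim|G|$ uniformly on $\Psi$. To see this, factor out the null space and expand in an Auerbach basis, whose vectors and coordinate functionals all have norm one.

Replacing an array by its approximation in (b) causes errors $O_p(1/n)$ below. We omit them from intermediate displays.

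**(F5) Partial minimization.** Let $\ell$ be holomorphic and bounded on a fixed ball about a real point $\theta_1$, and real at real points. Let $\mathcal S\perp\mathcal F$. Suppose the Hessian $H$ of $\ell$ at $\theta_1$, restricted to $\mathcal F$, satisfies $H\succeq c\mathbf I$, and $\|\nabla\ell(\theta_1)\|$ is sufficiently small.

By Cauchy's estimates, $u\mapsto u-H^{-1}\nabla_{\mathcal F}\ell(\theta_1+s+u)$ is a contraction of a fixed small ball for all $s$ in a smaller complex ball. Its fixed point $u(s)$ is holomorphic, with $\|u(s)\|\le C(\|s\|+\|\nabla\ell(\theta_1)\|)$. For real $s$, it minimizes the strongly convex function $u\mapsto\ell(\theta_1+s+u)$ on that ball. The constants do not depend on the dimension.

### A.2 Proof of Theorems 1 and 2

**Lemma 1.** All but a bounded number of eigenvalues of $\mathcal G_{\theta_0}$ are at least $1/M$.

*Proof.* Since $\|\Lambda_t(\theta_0)\|\le1$, (F1) gives
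$$\tfrac12\mathcal G_{\theta_0}[u]\ge\|\dot\Lambda[u]\|^2-\|P_0\dot\Lambda[u]\|^2.$$
For $u=(X,Z)$ and $\bar W=T^{-1}\sum_t\mathbf W_t$,
$$\|\dot\Lambda[u]\|^2=\sum_{i,l}\bar W_{il}\{\|V_l\|^2\|X_i\|^2+\|U_i\|^2\|Z_l\|^2+2(X_i^\top U_i)(V_l^\top Z_l)\}.$$
By Assumption 4(2), the first two terms contribute at least $\|u\|^2/M$. The third is a quadratic form with squared Frobenius norm at most $2\sum_{i,l}\|U_i\|^2\|V_l\|^2=2kr$. The form $\|P_0\dot\Lambda[u]\|^2$ averages forms of rank at most $(kr)^2$ and norm at most $k+r$.

Thus $\mathcal G_{\theta_0}\succeq2\mathbf I/M+\mathcal R$ with $\|\mathcal R\|_F\le C$. At most $M^2C^2$ eigenvalues of $\mathcal R$ are below $-1/M$. ∎

**Lemma 2.** Put $\mathcal A_I[u]=\mathbb E\|\dot P(\theta_0)[u]m\|_I^2$. The following hold for $I\in\{[T],I_j,I_j'\}$, with $c,C$ independent of $\kappa$.

1. Uniformly over unit $u$, both $\|\dot P(\theta_0)[u]m\|_I^2$ and $\frac12\nabla^2\mathcal L_I(\theta_0)[u,u]$ equal $\mathcal A_I[u]+o_p(1)$. Also $\|\dot P(\theta_0)[u]e\|=o_p(1)$.
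2. $\mathcal A\succeq c\mathcal G_{\theta_0}$ and $\|\mathcal A_{I_j'}-\mathcal A/\kappa\|=o_p(1)$. With probability tending to one, $\|m\|+\|e\|\le C$ and $\|\mathcal A_{I_j^c}\|+\|m\|_{I_j^c}^2\le C/\kappa$.
3. $\mathbb E\|\nabla(\mathcal L_I-\rho_I^2)(\theta)\|\le C\epsilon$ throughout the complex ball of (F1).

*Proof.* Part 1 follows from (A.4), since by (A.1) the noise contributes $O(1/N)$ to each mean.

For part 2, use $\mathbb Em_tm_t^\top\succeq M^{-2}P_{0t}$ and $\|\dot P_t[u]P_{0t}\|_F^2=\frac12\|\dot P_t[u]\|_F^2$. The statement on $I_j'$ follows by applying symmetrization and the Khintchine inequality to the independent labels. Moreover $|I_j^c|\le4T/\kappa$ with probability tending to one, and (A.2) gives the remaining bounds.

Part 3 follows from (A.3), conditionally on the factors. ∎

**Lemma 3.** For each $j$, with probability tending to one, the following hold.

1. $\dim\mathcal S$ is bounded, and $\mathcal L_{I_j'}$ is uniformly strongly convex along $\mathcal F$ on a fixed ball about $\tilde\theta$.
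2. The map $\theta(\cdot)$ has a bounded holomorphic extension to a fixed ball.
3. The true loading spaces have a representative $\theta_*=\theta(s_0)+w_0$, with $\|s_0\|\le\varrho^2$ and $w_0\in\mathcal F$.

Moreover, $\|w_0\|=O_p(\epsilon)$ and $\|\check s-s_0\|=O_p(\tau)$.

*Proof.* Let $\mathcal M$ be either covariance map. By Cauchy–Schwarz, its bilinear version satisfies
$$\|\mathcal M(y,z)\|_F\le M\|y\|\|z\|.\tag{A.5}$$

*Consistency.* By (A.2), $\mathcal M(x)-\mathcal M(m)=\mathbb E\mathcal M(e)+O_p(T^{-1/2})$. Each row of the noise covariance matrix has Euclidean norm at most $M$. Jensen's inequality therefore gives $\|\mathbb E\mathcal M_R(e)\|_F^2\le C/a$ and $\|\mathbb E\mathcal M_C(e)\|_F^2\le C/b$.

Given the data, $\kappa$ times the matrix in Step 1 has mean $\mathcal M(x)$ over the labels. Its variance is at most $C\kappa\sum_{\text{blocks }B}\|x\|_B^4=O_p(1/K)$. Assumption 4(3) and the Davis–Kahan theorem give $d(\tilde\theta)=O_p(\varrho^4)$. Rotating $\tilde U$ and $\tilde V$ does not change the output spaces, so we may assume $\|\tilde\theta-\theta_0\|=O_p(\varrho^4)$.

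*The surface.* Now $\mathcal G_{\tilde\theta}=\mathcal G_{\theta_0}+o_p(1)$, so Lemma 1 bounds $\dim\mathcal S$. By Lemma 2, the Hessian of $\mathcal L_{I_j'}$ at $\tilde\theta$ is at least $c\mu/\kappa$ on $\mathcal F$, and its gradient is $O_p(\varrho^4)$. Fact (F5) gives parts 1 and 2. It also shows that the minimizer in Step 2 is interior.

The point $\theta_*=(U(\tilde U^\top U)^{-1},V(\tilde V^\top V)^{-1})$ lies in $\tilde\theta+\mathcal T$, within $O_p(\varrho^4)$ of $\tilde\theta$. This proves part 3. On this affine space $U'=\Pi_{U'}\tilde U(\tilde U^\top\Pi_{U'}\tilde U)^{-1}$, and similarly for $V'$. Hence $d(\theta)\asymp\|\theta-\theta_*\|$ locally. Strong convexity and Lemma 2(3) give
$$\|w_0\|\le C\|\nabla\mathcal L_{I_j'}(\theta_*)\|\le C\|\nabla\mathcal L_{I_j'}(\theta_0)\|=O_p(\epsilon).$$

*The point $\check s$.* Uniformly for $d=d(\theta)\le C\varrho$, Lemma 2 and Taylor's formula give
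$$\mathcal L(\theta)-\mathcal L(\theta_0)=\rho^2(\theta)+O_p(\epsilon d)+o_p(d^2),\qquad \|(P(\theta)-P_0)e\|=o_p(d).$$
Apply (A.5) one period at a time. It shows that the map $z\mapsto\mathcal M(m,P_0z)$ has squared Hilbert–Schmidt norm at most $M^2kr\|m\|^2$. Also $\mathbb E\|P_0e\|^2\le C/N$. By (A.1),
$$\mathcal M(P_0x)=\mathcal M(m)+O_p(n^{-1/2}+N^{-1}).$$
Consequently,
$$\|\mathcal M_R(P(\theta)x)-U\Sigma_RU^\top\|_F\le C\rho(\theta)+o_p(d)+O_p(\tau),$$
and likewise for the columns. Since $\|(\mathbf I-\Pi_{U'})U\Sigma_RU^\top\|_F\asymp\mathcal D(U',U)$, we obtain
$$cd-C\rho(\theta)-O_p(\tau)\le h(\theta)\le Cd+O_p(\tau).$$
The criterion of Step 3, minus $\mathcal L(\theta_0)$, therefore lies between $cd^2-O_p(\tau^2)$ and $Cd^2+O_p(\tau^2)$. Comparison with $s_0$ gives $d(\theta(\check s))=O_p(\tau)$, and so $\|\check s-s_0\|=O_p(\tau)$. ∎

The next lemma shows that most splits retain the information in all directions, however weak.

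**Lemma 4.** Let $\kappa$ be large enough. For every $\delta>0$ there is a set $\mathcal E\subset[T]$ of bounded size with the following property. With probability at least $1-\delta-o(1)$, for more than half of the indices $j$,
$$\|P(\theta)-P_0\|_{\mathcal E^c}\lesssim\rho_{I_j}(\theta)+\|\theta-\theta_0\|/T+1/n,$$
$$\|\nabla\mathcal L_{I_j'}(\theta)\|\lesssim\rho_{I_j}(\theta)+\|\theta-\theta_0\|/T+\epsilon,$$
uniformly over real $\theta$ with $\|\theta-\theta_0\|\le n^{-\gamma/3}$.

*Proof.* Here $c,C$ do not depend on $\kappa$ or $\delta$.

*A deterministic surface.* Let $\mathcal S_0$ be spanned by the eigenvectors of $\mathcal G_{\theta_0}$ with eigenvalue below $1/M$, and let $\mathcal F_0=\mathcal S_0^\perp$. Apply (F5) to $\mathbb E\rho^2$ at $\theta_0$. This gives a deterministic holomorphic surface $\theta^0(s)$ with $\theta^0(0)=\theta_0$. Write
$$\theta=\theta^0(s)+w,\quad w\in\mathcal F_0,\qquad G=P(\theta^0(s))-P_0,\qquad \Delta=\|\theta-\theta_0\|.$$
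Then $\|s\|+\|w\|+\max_t\|G_t\|_F\le C\Delta$. Let $\Psi$ be the space that (F4b) associates with $G$. Its dimension $d_0$ is bounded.

*Random factors.* Choose an orthonormal basis of $\{G'P_0:G'\in\Psi\}$. In this basis, let $A_t$ and $\hat A_t$ be the matrices of the forms $T^{-1}\|G_t'P_{0t}\|_F^2$ and $T^{-1}\|G_t'm_t\|^2$. Then
$$0\preceq\hat A_t\preceq\|m_t\|^2A_t,\qquad \mathbb E\hat A_t\succeq cA_t.$$
For $\lambda>0$, let $\pi\in(0,1]^T$ minimize
$$\log\det S-\lambda\sum_t\log\pi_t,\qquad S=\sum_t\pi_tA_t+n^{-2}\mathbf I.$$
The first-order conditions give $\ell_t:=\pi_t\operatorname{tr}(S^{-1}A_t)\le\lambda$, with equality when $\pi_t<1$. Since $\sum_t\ell_t\le d_0$, the set $\mathcal E=\{t:\pi_t<1\}$ has at most $d_0/\lambda$ elements. By (A.2),
$$\mathbb E\Big\|S^{-1/2}\sum_t\pi_t(\hat A_t-\mathbb E\hat A_t)S^{-1/2}\Big\|_F^2\le C\sum_t\ell_t^2\le Cd_0\lambda.$$
Take $\lambda$ to be a small multiple of $\delta$. With probability at least $1-\delta$,
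$$\sum_t\hat A_t\succeq\frac c2\sum_{t\notin\mathcal E}A_t-\frac c2n^{-2}\mathbf I.$$
Each $G_t$ is a difference of projections of equal rank, so $\|G_tP_{0t}\|_F^2=\frac12\|G_t\|_F^2$. Therefore
$$\|G\|_{\mathcal E^c}\le C\|Gm\|,\qquad \|G\|\le C\|Gm\|+C\Delta\sqrt{|\mathcal E|/T}.\tag{A.6}$$

*Near orthogonality.* Taylor's formula gives
$$(P(\theta)-P_0)m=Gm+\dot P(\theta^0(s))[w]m+O(\|w\|^2).$$
By Lemma 2, the second term has norm at least $c\|w\|$. The inner product of the first two terms has mean zero, by the first-order condition defining $\theta^0(s)$. By (A.2), (F4a) and (F4c), it is uniformly $O_p(T^{-1/2})\|G\|\|w\|$. Expanding the square and using (A.6) yields
$$\|Gm\|+\|w\|\le C\rho(\theta)+O_p(\Delta/T).\tag{A.7}$$

*Most splits.* Take an orthonormal basis $y_1,y_2,\dots$ of $\{G'm:G'\in\Psi\}$. Every period belongs to at most three of the sets $I_j^c$, so $\sum_j\sum_i\|y_i\|_{I_j^c}^2\le3d_0$. For more than half of the $j$, the inner sum is at most $7d_0/\kappa$. For these $j$,
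$$\rho_{I_j^c}(\theta)\le\|Gm\|_{I_j^c}+C\|w\|\|m\|_{I_j^c}\le C\kappa^{-1/2}(\|Gm\|+\|w\|).$$
For large $\kappa$ this is absorbed in (A.7), which then holds with $\rho_{I_j}$ in place of $\rho$.

The first claim follows from (A.6) and $\|P(\theta)-P_0-G\|\le C\|w\|$. For the second, Lemma 2(3) and (F4a) give
$$\|\nabla\mathcal L_{I_j'}(\theta^0(s))\|\le C\|Gm\|+O_p(\epsilon).$$
Moving to $\theta$ adds at most $C\|w\|$. ∎

*Proof of Theorems 1 and 2.* Work on the event of Lemma 4. Fix one of its indices $j$ and put $I=I_j$. Let $v,s\in\mathcal S$ range within $2\sqrt\tau$ of $s_0$.

*Step 1: geometry.* For $w\in\mathcal F$, define
$$J_vw=\dot P(\theta(v))[w]m,\qquad \hat J_vw=\dot P(\theta(v))[w]x,$$
as arrays on $I$, with adjoints taken for $\langle\cdot,\cdot\rangle_I$. By Lemma 2, for large $\kappa$ both maps have singular values bounded above and away from zero. Set
$$w^*=-(J_v^\top J_v)^{-1}J_v^\top(P(\theta(s))-P_0)m,$$
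$$B=P(\theta(s))+\dot P(\theta(v))[w^*]-P_0,\qquad \theta'=\theta(s)+w^*,$$
$$g=\|Bm\|_I,\qquad \Delta=\tau+\|s-s_0\|+\|v-s_0\|,\qquad \bar g=g+\zeta\Delta/\tau.$$
The choice of $w^*$ minimizes $g$, and $J_v^\top Bm=0$. We have $\|w^*\|+d(\theta')+\max_t\|B_t\|_F\lesssim\Delta$. By Taylor's formula,
$$\max_t\|P_t(\theta')-P_{0t}-B_t\|_F\lesssim\Delta\|w^*\|.\tag{A.8}$$

The point $\theta(s)$ minimizes $\mathcal L_{I_j'}$ along $\mathcal F$. Apply strong convexity and then Lemma 4, after the change of bases in (F1). This gives
$$\|w^*\|\lesssim\|\nabla\mathcal L_{I_j'}(\theta')\|\lesssim\epsilon+g+\Delta\|w^*\|+\Delta/T.$$
Since $\Delta\to0$, we get $\|w^*\|\lesssim\epsilon+g+\Delta/T$, and hence $\Delta\|w^*\|\lesssim\bar g$. Lemma 4 and (A.8) now imply
$$\|P(\theta')-P_0\|_{\mathcal E^c}+\|B\|_{\mathcal E^c}\lesssim\bar g.\tag{A.9}$$
Each $B_t$ has rank at most $4kr$, and $|\mathcal E|$ is bounded. Thus
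$$T^{-1}\sum_t\|B_t\|_*\lesssim\bar g,\qquad \|B\|\lesssim\bar g+\Delta/\sqrt T.\tag{A.10}$$

*Step 2: noise.* The array $B$ is a bounded holomorphic function of $(v,s)$ on a fixed ball about $(s_0,s_0)$. This function is determined by the labels, the factors and the noise on $I_j'$. Condition on these, and use (F3) to treat the noise on $I$ as independent of them.

Apply (F4) to (A.1) and (A.3), and then insert (A.10). Uniformly in $(v,s)$,
$$\begin{aligned}|\langle Bx,e^\perp\rangle_I|&\lesssim n^{-1/2}g+n^{-1}\textstyle\sum_t\|B_t\|_*\lesssim\zeta\bar g,\\ \|Be\|_I&\lesssim N^{-1/2}\|B\|\lesssim(N^{-1/2}+\tau)\bar g,\\ \|\hat J_v^\top e^\perp\|&\lesssim\epsilon,\\ \|\hat J_v^\top Bx\|&\le\|(\hat J_v-J_v)^\top Bm\|+C\|Be\|_I\lesssim(N^{-1/2}+\tau)\bar g.\end{aligned}\tag{A.11}$$
Because these bounds are uniform, we may evaluate them at $v=\check s$, although $\check s$ uses all the data.

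*Step 3: the weak directions.* Take $v=\check s$, and let $\hat\Pi$ project onto the range of $\hat J_v$. The residual in (1) is $e^\perp-Bx-\hat J_v(w-w^*)$. Its smallest squared norm over $w$ is
$$\|e^\perp-Bx\|_I^2-\|\hat\Pi(e^\perp-Bx)\|_I^2.$$
Note that $\|\hat\Pi y\|_I\le C\|\hat J_v^\top y\|$ and $\epsilon(N^{-1/2}+\tau)\le C\zeta$. By (A.11), the profiled criterion equals a constant plus
$$g^2+(\zeta/\tau)^2\|s-\check s\|^2+O_p(\zeta\bar g)+o_p(\bar g^2).\tag{A.12}$$
By Lemma 3, the first two terms sum to at least $c\bar g^2-O_p(\zeta^2)$.

The point $s_0$ is feasible with probability tending to one. There $\Delta\lesssim\tau$, and comparing $w^*$ with $w_0$ gives $g\lesssim\tau\epsilon$ by Taylor's formula. So (A.12) is $O_p(\zeta^2)$ at $s_0$. It follows that $\bar g\lesssim\zeta$ at $\hat s$, and in particular $\Delta\lesssim\tau$. By (A.9), the corresponding $\theta'$ satisfies
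$$d(\theta')\lesssim\tau,\qquad \mathcal H(\theta')\le|\mathcal E|+n\|P(\theta')-P_0\|_{\mathcal E^c}^2\lesssim n\zeta^2.\tag{A.13}$$

*Step 4: the remaining directions.* The candidate is $\theta'+z$, where
$$z=\hat w-w^*=(\hat J_v^\top\hat J_v)^{-1}\hat J_v^\top(e^\perp-Bx).$$
Thus $\|z\|\lesssim\epsilon+\Delta\lesssim\tau$, and the candidate obeys the bound of Theorem 1.

To separate the rows from the columns, we show that
$$\|\hat J_v^\top\hat J_v-J_v^\top J_v\|\lesssim\tau+N^{-1/2}+T^{-1/2}.\tag{A.14}$$
Replacing $\theta(v)$ by $\theta_*$ costs $O_p(\tau)$. At $\theta_*$, (F1) gives
$$\|\dot P[u]x\|_I^2=\|\Phi[u](m+P_0e)\|_I^2+\|\Phi[u]^\top e\|_I^2.$$
Uniformly over unit $u$, the first term is $\|\dot P[u]m\|_I^2+O_p(N^{-1/2})$. The second averages quadratic forms in $u$ of rank at most $kr$ and norm at most $C\|e_t\|^2$. Under the conditioning of Step 2, its mean has norm $O(1/N)$. Its fluctuation is $O_p(T^{-1/2})$, by (A.2) in the Frobenius norm. This proves (A.14).

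Combining (A.3), (A.11) and (A.14) gives
$$z=(J_v^\top J_v)^{-1}J_v^\top e^\perp+O_p(\zeta).$$
For each fixed complex $v$, every coordinate of the leading term has conditional second moment at most $C/n$. Its row component has $ak$ coordinates. By (F4a), that component is $O_p(\sqrt{a/n})=O_p((bT)^{-1/2})$ uniformly in $v$. Together with (A.13), this gives the first bound of Theorem 2 for the candidate. The column component is treated identically.

*Step 5: aggregation.* Suppose more than half of the candidates are within $\sigma$ of the truth. The selected ball then has radius at most $2\sigma$ and contains one of them. Its centre is within $3\sigma$ of the truth. Since $\delta$ was arbitrary, both general bounds follow.

Finally, let (2) hold with $\eta=T^{-1/2}$. Then $\epsilon=O(N^{-1/2})$, $\tau\asymp T^{-1/2}$ and $N=O(T^2)$. Hence $\zeta\asymp n^{-1/2}$, which gives (3). ∎

### A.3 Proof of Theorem 3

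Take $f_t=\xi_tg_t$, where all variables are independent, $\xi_t$ is Bernoulli$(1/2)$, and $g_t$ is centred Gaussian with covariance twice the original second moment matrix.

By (A.2), $\mathcal M_R(m)$ is within $O(T^{-1/2})$ of its mean in $L^2$. In the original model this mean is therefore within $O(T^{-1/2})$ of $U\Sigma U^\top$ for some deterministic bounded $\Sigma\succeq\mathbf I/M$. The mean depends only on the factor second moments, and it is Lipschitz in the loadings. Assumption 4(3) thus persists under the new law for $d(\theta)\le LT^{-1/2}$. Assumptions 4(1) and 4(2) persist by continuity, and Assumptions 1–3 are immediate.

*The first bound.* The claim is trivial if $\omega_R=0$. Otherwise choose a feasible normalized $\theta$ with $\mathcal D(U',U)\ge\frac23\omega_R$ and $\|\theta-\theta_0\|\le Cd(\theta)$. At most $L$ periods satisfy $N\|P_t(\theta)-P_{0t}\|_F^2>1$. Reveal $(\xi_t)$ to the estimator, and condition on $\xi_t=0$ in these periods. This event has probability at least $2^{-L}$.

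In a period with $\xi_t=1$, put $H_t=\Lambda_t(\theta)^+\Lambda_t(\theta_0)=\mathbf I+O(d(\theta))$. Under $\theta_0$,
$$x_t=\Lambda_t(\theta)H_tg_t+(\mathbf I-P_t(\theta))\Lambda_t(\theta_0)g_t+e_t.$$
Compare the law of $(H_tg_t,x_t)$ under $\theta_0$ with that of $(g_t,x_t)$ under $\theta$. By the chain rule and data processing, the Kullback–Leibler divergence between the laws of $x_t$ is at most
$$Cd(\theta)^2+CN\|P_t(\theta)-P_{0t}\|_F^2.$$
The total divergence is at most $C(L^2+L)$. The Bretagnolle–Huber inequality bounds the sum of the two error probabilities of any test below by $\frac12e^{-\mathrm{KL}}$. This proves the first bound.

*The second bound.* Keep $V$ fixed. The space $\{X:U^\top X=0\}$ has dimension $k(a-k)$. Its ball of radius $\sigma=c_1(bT)^{-1/2}$ contains $2^{k(a-k)}$ points at mutual distance at least $\sigma/2$. The normalized matrices $U+X$ are then $c\sigma$-separated in $\mathcal D$. Conditioning on the factors bounds each divergence from $\theta_0$ by $Cn\sigma^2=Cc_1^2a$. For small $c_1$, Fano's inequality gives the claim. ∎

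### A.4 Proof of Theorem 4

Use the pattern of Section 4.1 with $J=0$, and independent $N(0,\mathbf I)$ factors. For row $i$ in group $g$, let
$$\mathbf R_i=u_g+\sigma z_iu_g^\perp,\qquad \mathbf R_i'=u_g'+\sigma z_iu_g^\perp.$$
Here $u_g^\perp$ is a unit normal to $u_g$, and $\sigma>0$ is at most a small constant. We take $u_1'=u_1$, $u_2'=u_2$ and $u_3'=(1+s)u_3$, with $s=T^{-1/2}$.

Call $z$ *regular* if, within each group, its mean lies in $[-\frac12,\frac12]$ and its mean square lies in $[\frac12,2]$. The family consists of both types of loadings with regular $z$. The noise is Gaussian and independent over time, with covariance between $\mathbf I/2$ and $2\mathbf I$. After normalization, Assumptions 1–4 hold with a fixed $M$.

*The modulus.* At any member, the rows of $U$ in each single group form a matrix with smallest singular value at least $c\sigma$. Suppose a normalized $\theta=(\bar U,\bar V)$ has $\mathcal H(\theta)\le L$. Each of the three observation sets recurs, so $\|P_t(\theta)-P_{0t}\|_F=O(n^{-1/2})$ for all $t$.

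These projections are Kronecker products of a column projection and a row projection. Taking the partial trace over columns shows that $\bar U=UA_g+O(n^{-1/2})$ outside group $g$, for some $2\times2$ matrix $A_g$. Any two such relations share a group, so $\|A_g-A_{g'}\|=O(n^{-1/2}/\sigma)$. Hence
$$\omega_R(LT^{-1/2},L)=O(n^{-1/2}/\sigma).$$
Part 1 follows whenever $n\sigma^2/T\to\infty$.

*A change of factors.* In period $t$, let $H_t$ map $u_g$ to $u_g'$ for the two observed groups. Then $\|H_t-\mathbf I\|\le Cs$. With $\tilde f_t=H_t^\top f_t$, every observed row satisfies
$$\mathbf R_i'^\top f_t=(u_g+\sigma z_iH_t^{-1}u_g^\perp)^\top\tilde f_t.\tag{A.15}$$
The divergence between the laws of $(\tilde f_t)$ and $(f_t)$ is $O(Ts^2)=O(1)$.

*The case $a/T\to\infty$.* Take $\sigma^2=1/(b\sqrt{aT})$ and standard Gaussian noise. Then $n\sigma^2/T=\sqrt{a/T}\to\infty$ and $\sigma=o(s)$. Loadings of the two types are therefore $cs$-separated, whatever their regular values of $z$.

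Draw the $z_i$ independently from $N(0,1)$. They are regular with probability tending to one. Condition on a common value of the factors, using $f_t$ for the first type and $\tilde f_t$ for the second. By (A.15), the rows are independent Gaussian vectors with equal means under the two mixtures. Their covariance matrices are $\mathbf I+\sigma^2\phi\phi^\top$ and $\mathbf I+\sigma^2\phi'\phi'^\top$, where
$$\|\phi\phi^\top-\phi'\phi'^\top\|_F\le Csb\sum_t\|\tilde f_t\|^2.$$
For Gaussian laws with equal means and covariances at least $\mathbf I$, the divergence is at most half the squared Frobenius distance between the covariances. The two mixtures thus have divergence at most
$$CTs^2+Ca\sigma^4s^2(bT)^2=O(1).$$

*The case $T/N\to\infty$.* Take $\sigma=c_1\min\{1,\sqrt T/N\}$ and fix a regular $z$. Then $n\sigma^2/T=c_1^2\min\{N,T/N\}\to\infty$. For small $c_1$, the normalized indicator of group 3 stays away from the column space of $\mathbf R$. Hence $\mathcal D(\mathbf R',\mathbf R)\ge cs$.

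Put $Z_t=\Omega_t(\mathbf C\otimes\mathbf R)H_t^\top$ and $Z_t'=\Omega_t(\mathbf C\otimes\mathbf R')$. By (A.15), for small $c_1$,
$$\|Z_tZ_t^\top-Z_t'Z_t'^\top\|\le CN\sigma s\le\tfrac12.$$
Give the first model noise covariance $\mathbf I$, and the second $\mathbf I+Z_tZ_t^\top-Z_t'Z_t'^\top$. The observations in the second model then have the law generated by loadings $\mathbf R$, factors $\tilde f_t$ and standard noise. The divergence is again $O(1)$.

In both cases, the Bretagnolle–Huber inequality proves part 2. ∎
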